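\documentclass[draftclsnofoot,onecolumn,12pt]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amssymb}
\usepackage[shortlabels]{enumitem}

\newcommand{\sse}{\mathsf{SSE}(\delta)}
\newcommand{\Lb}{\bar{L}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\vx}{\underline{x}}
\newcommand{\vX}{\underline{X}}
\newcommand{\vy}{\underline{y}}
\newcommand{\vz}{\underline{z}}
\newcommand{\vZ}{\underline{Z}}
\newcommand{\vJ}{\underline{J}}
\newcommand{\vs}{\underline{s}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cP}{\mathcal{P}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}
\title{A Short Achievability Proof and a Corrected Rate for the Shotgun Sequencing Channel with Erasures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The shotgun sequencing channel with erasures returns unordered reads of length $\Lb\log n$ from a binary string of length $n$, at coverage depth $c$, and erases each read symbol independently with probability $\delta$. Narayanan, Krishnan and Parekh stated a closed-form achievable rate for all $c>0$ and $\Lb(1-\delta)>1$. We show that this statement is false in general. In its place, we give a short random coding proof that achieves every rate below capacity under the same hypotheses, and so covers every case in which the statement is true. The decoder does not assemble the reads, and its analysis rests on one first-moment computation. A matching converse identifies the capacity as a limit of explicit Poisson expectations. For fixed $\delta>0$ and $\Lb>1/(1-\delta)$, the earlier statement fails for all sufficiently small $c$ and holds for all sufficiently large $c$. For $\delta=0$, we recover it for every $c$.
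\end{abstract}

\section{Introduction}
Data stored in a long DNA molecule is retrieved by \emph{shotgun sequencing}, which reports many short substrings of the molecule, called \emph{reads}, without their locations. Some symbols are missed by all the reads, and the rest must be put back in order using the overlaps between reads and the redundancy of a code. Both effects limit the storage rate.

Lander and Waterman \cite{LW} analysed how randomly placed reads cover a sequence. Motahari \emph{et al.} \cite{MBT} determined when a random sequence of length $n$ can be assembled from reads of length $\Lb\log n$. Ravi \emph{et al.} \cite{RVS} took the sequence to be a binary codeword, and showed that the capacity with noiseless reads is $1-e^{-c(1-1/\Lb)}$ for $\Lb>1$, where $c$ is the coverage depth. Their decoder searches over the orderings of the reads and over typical patterns of overlaps, and merges the reads into islands. Noise is better understood when reads cannot overlap partially. Levick \emph{et al.} \cite{LHS} treated repeated draws of short strands with erasures, in a range of parameters, and Liu and Raviv \cite{LR} recently determined the capacities of the torn paper and shuffling channels with substitution errors.

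Narayanan \emph{et al.} \cite{NKP} modelled unreliable base calls by erasing each read symbol with probability $\delta$, and called the resulting channel $\sse$. Their main theorem, obtained by extending the decoder of \cite{RVS}, asserts that if $c>0$ and $\Lb(1-\delta)>1$, then every rate below
\begin{align}
\label{eq:R0}
R_0\triangleq\left(1-e^{-c(1-\delta)}\right)-(1-\delta)\left(e^{-c\left(1-\frac{1}{\Lb(1-\delta)}\right)}-e^{-c}\right)
\end{align}
is achievable. The later work \cite{ANK} quotes this result and gives a converse that does not match it. We know of no argument for (\ref{eq:R0}) other than those of \cite{NKP} and, for $\delta=0$, of \cite{RVS}.

The aim of the present work is a simpler proof. However, \emph{the theorem of \cite{NKP} cannot be proved as stated, because it is false}. At $\Lb=1.75$, $\delta=0.3$ and $c=1$, we have $R_0>0.178$, while the capacity is at most $9/70<0.129$. We therefore prove the strongest statement available under the same hypotheses, namely that a simple scheme achieves every rate below capacity. The proof needs none of the orderings, typical overlap profiles, island counts or prefix counts of \cite{RVS,NKP}. Its main idea is to cut the codeword into blocks of length $O(\log n)$. The offsets of the reads within their blocks can be guessed at no cost in rate. Once they are known, reads from the same block are correctly aligned and reads from different blocks are independent, so a single expectation accounts for all false overlaps.

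Several ingredients come from earlier work. Charging $\log n$ bits for each unordered piece is the `coverage minus reordering cost' principle of \cite{TPC}. The minimum over partitions that we use is known as a Dilworth truncation, and was applied to clustering in \cite{Chan}. Threshold decoding is classical \cite{Shannon}, and sets of mutually compatible erased reads are used for decoding in \cite{LHS}. In the converse, the genie that merges only some of the overlapping reads follows \cite{RVS}. The plan of approximating the law of one piece, and then bounding the dependence between pieces, appears in \cite{LR} (see also \cite{TP}). We carry out the approximation with Laplace's add-one estimator.

Section \ref{sec:main} states the model and the results. Section \ref{sec:ach} contains the achievability proof, and Section \ref{sec:conv} the converse. The disproof of (\ref{eq:R0}) needs only Subsection \ref{sub:simple}, which can be read on its own. Section \ref{sec:concl} concludes, and the appendices evaluate the capacity expression.

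\emph{Notation:} Strings and tuples are underlined. We write $[a:b]=\{a,\ldots,b\}$, $[b]=[1:b]$ and $x^+=\max(x,0)$, and we set $0^0=1$. Entropies and $\log$ are to base $2$. Unless stated otherwise, asymptotic notation refers to $n\to\infty$ with all other parameters fixed.

\section{Channel Description and Main Results}
\label{sec:main}
We use the model of \cite{NKP}. The input is a string $\vx\in\{0,1\}^n$, indexed cyclically. The channel draws $K$ starting positions independently and uniformly from $[n]$, and copies $L$ consecutive symbols from each. It then replaces each copied symbol by an erasure, independently with probability $\delta$. The output is the multiset $\cY=\{\vy_1,\ldots,\vy_K\}$ of the resulting reads. The integers $L$ and $K$ satisfy $L/\log n\to\Lb$ and $KL/n\to c$. A rate $R$ is \emph{achievable} if there are codes with $\lceil2^{nR}\rceil$ codewords whose average error probability tends to $0$. The capacity $C$ is the supremum of the achievable rates. We put
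\[
q\triangleq1-\delta,\qquad\lambda\triangleq1/\Lb,
\]
so that the hypothesis $\Lb(1-\delta)>1$ reads $\lambda<q$. Under this hypothesis, $\log n\le L$ for large $n$.

To state the result, we rescale the reads to unit length. For a finite multiset $T$ of real starting points, let $N_T(u)$ be the number of intervals $[t,t+1)$, $t\in T$, that contain $u$. Define
\begin{align}
\label{eq:d}
\rho_T(u)\triangleq1-\delta^{N_T(u)},\qquad
v(T)\triangleq\int_{\mathbb R}\rho_T(u)\,du,\qquad
d(T)\triangleq\min_{\cP}\sum_{P\in\cP}\big(v(P)-\lambda\big).
\end{align}
The minimum is over the partitions $\cP$ of $T$ into nonempty parts, which we call \emph{clusters}, and $d(\emptyset)=0$. In units of $L$ bits, $v(P)$ is the expected number of positions visible in the cluster $P$, and $\lambda$ is the cost of not knowing its location. Let $\Pi_M$ be a Poisson process of intensity $c$ on $[0,M]$, and let $d_M\triangleq\E[d(\Pi_M)]$.

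\begin{theorem}
\label{thm:main}
Let $c>0$ and $\Lb(1-\delta)>1$. For every positive integer $M$, the capacity of $\sse$ satisfies
\[
\frac{d_M}{M+1}\le C\le\frac{d_M}{M}.
\]
Consequently, $C=\lim_{M\to\infty}d_M/M$.
\end{theorem}

The assertion of \cite{NKP} is equivalent to $R_0\le C$. The lower bounds in Theorem \ref{thm:main} tend to $C$, so the scheme of Section \ref{sec:ach} achieves all rates below $R_0$ whenever any scheme does. The next result gives closed-form bounds and compares $C$ with $R_0$.

\begin{theorem}
\label{thm:compare}
Let $c>0$ and $\Lb(1-\delta)>1$.
\begin{enumerate}[(a)]
\item We have $1-e^{-c(1-\delta-1/\Lb)}\le C\le c\,(1-\delta-1/\Lb)$.
\item If $\delta=0$, or if $\delta>0$ and $c$ is sufficiently large in terms of $\delta$ and $\Lb$, then $R_0\le C$.
\item If $\delta>0$ and $c$ is sufficiently small in terms of $\delta$ and $\Lb$, then $R_0>C$.
\end{enumerate}
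\end{theorem}

The upper bound in (a) is proved in Subsection \ref{sub:simple}. The other statements are deduced from Theorem \ref{thm:main} in Appendices \ref{app:lower} and \ref{app:small}.

\begin{remark}[A counterexample]
\label{rem:counter}
Take $\Lb=1.75$ and $\delta=0.3$, one of the cases plotted in \cite[Fig.~2]{NKP}, and take $c=1$. Then $\Lb(1-\delta)=1.225>1$, and
\[
R_0=1-e^{-0.7}-0.7\left(e^{-9/49}-e^{-1}\right)=0.1783\ldots,
\qquad
C\le\frac7{10}-\frac47=0.1285\ldots.
\]
\end{remark}

\begin{remark}[The source of the error]
Let $\vz$ be a string with $w\le(1-\epsilon)\log n$ unerased symbols. Lemma 4 of \cite{NKP} states that about $K2^{-w}$ reads have a prefix compatible with $\vz$. Its proof counts the reads that are compatible with $\vz$ \emph{before} their own symbols are erased. The decoder sees the reads after erasure, when the expected count is $K((1+\delta)/2)^w$. For $\delta>0$ and $w=\Theta(\log n)$, this is larger by a power of $n$, so the number of possible merges is underestimated.
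\end{remark}

\section{Achievability (Lower Bound in Theorem \ref{thm:main})}
\label{sec:ach}
Fix $M$, a rate $R<d_M/(M+1)$, and $\epsilon>0$ with $R+2\epsilon<d_M/(M+1)$.

\subsection{Outline of the Coding Scheme}
\begin{itemize}[leftmargin=*]
\item \underline{Codebook:} Draw $\lceil2^{nR}\rceil$ independent uniform strings from $\{0,1\}^n$.
\item \underline{Encoder:} Send the string indexed by the message.
\item \underline{Decoder:} Guess the offset of each read within its block, but not the block itself. Score each block of a codeword by the sets of reads compatible with it. Accept the codeword if, for some guess, the product of its normalised block scores is large.
\end{itemize}

\subsection{Blocks and Scores: Definitions and Terminology}
Let $B=(M+1)L$ and $m=\lfloor n/B\rfloor$. For $b\in[m]$, the $b$th \emph{block} of $\vx$ is $\vx^{(b)}=(x_{(b-1)B+1},\ldots,x_{bB})$. Let $A_b\subseteq[K]$ be the set of reads that start in the first $ML$ positions of block $b$. These reads lie entirely inside the block.

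\begin{definition}[Offsets and compatibility]
An \emph{offset tuple} is an element $\vs\in[0:ML]^K$. It discards read $k$ if $s_k=0$, and otherwise places it on the coordinates $[s_k:s_k+L-1]$ of $[B]$. For a placed read $k$, let $U_k\subseteq[B]$ be the set of coordinates of its unerased symbols. For a set $A$ of placed reads, let $U_A=\bigcup_{k\in A}U_k$. We call $A$ \emph{compatible} with $\vz\in\{0,1\}^B$ if each read $k\in A$ agrees with $\vz$ on $U_k$. The \emph{true} tuple $\vs^*$ gives the reads in $A_1,\ldots,A_m$ their actual offsets, and discards the others.
\end{definition}

\begin{definition}[Scores]
Fix an offset tuple $\vs$. For a set $A$ of placed reads, define
\begin{align}
\label{eq:D}
D(A)\triangleq\min_{\cP}\sum_{P\in\cP}\big(|U_P|-\log n\big),
\end{align}
where $\cP$ ranges over the partitions of $A$, and $D(\emptyset)=0$. For $\vz\in\{0,1\}^B$ and $\vx\in\{0,1\}^n$, define
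\[
f_{\vs}(\vz)\triangleq\sum_{A\text{ compatible with }\vz}2^{D(A)},\qquad
F_{\vs}\triangleq2^{-B}\sum_{\vz}f_{\vs}(\vz),\qquad
\Lambda_{\vs}(\vx)\triangleq\prod_{b=1}^m\frac{f_{\vs}(\vx^{(b)})}{F_{\vs}}.
\]
\end{definition}

The empty set is always compatible, so $F_{\vs}\ge1$. By construction, the average of $\Lambda_{\vs}$ over $\{0,1\}^n$ is $1$.

\subsection{Concentration Results and Bounds on the Scores}
In this subsection, the input is uniform and all quantities refer to the true tuple $\vs^*$. The first lemma is the main step. It shows that the normalisation costs almost nothing.

\begin{lemma}
\label{lem:F}
We have $\E[\log F_{\vs^*}]\to0$. Hence $\Pr(F_{\vs^*}>2)\to0$.
\end{lemma}
\begin{IEEEproof}
Condition on the starting positions and the erasure patterns, and fix $\vz$. Let $A$ be a set of placed reads that meets exactly $j$ of the sets $A_b$. It is compatible with $\vz$ precisely when each input block $b$ agrees with $\vz$ on $U_{A\cap A_b}$. The blocks are independent, so this has probability $2^{-\sum_b|U_{A\cap A_b}|}$. On the other hand, the nonempty sets $A\cap A_b$ partition $A$, so
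\[
D(A)\le\sum_b|U_{A\cap A_b}|-j\log n.
\]
Thus $A$ contributes at most $n^{-j}$ to the conditional mean of $f_{\vs^*}(\vz)$. Summing over $A$ and averaging over $\vz$, we find that the conditional mean of $F_{\vs^*}$ is at most
\[
\prod_{b=1}^m\left(1+\frac{2^{|A_b|}-1}{n}\right)\le\exp\left(\frac1n\sum_{b=1}^m2^{|A_b|}\right).
\]
Each $|A_b|$ is binomial with parameters $K$ and $ML/n$. Applying Jensen's inequality conditionally and then averaging, we get
\[
\E[\ln F_{\vs^*}]\le\frac mn\left(1+\frac{ML}{n}\right)^K\le\frac{e^{MKL/n}}{B}\to0.
\]
The second statement follows from Markov's inequality, since $\log F_{\vs^*}\ge0$.
\end{IEEEproof}

The second lemma is a law of large numbers for the sets $A_b$.

\begin{lemma}
\label{lem:D}
We have $\E[D(A_1)]/L\to d_M$. Moreover, $\frac1n\sum_{b=1}^mD(A_b)\to d_M/(M+1)$ in probability.
\end{lemma}
\begin{IEEEproof}
The variable $|A_1|$ converges in law to a Poisson variable of mean $cM$. Given $|A_1|=r$, the rescaled offsets $s_k^*/L$, $k\in A_1$, converge in law to $r$ independent uniform points of $[0,M]$. Given the offsets and a subset $P\subseteq A_1$, the size $|U_P|$ is a sum of $B$ independent indicators. It has mean $L\,v(\{s_k^*/L:k\in P\})$ and variance at most $B=O(L)$. Now $v$ is continuous in the starting points, $r$ reads have finitely many partitions, and $(\log n)/L\to\lambda$. Hence $D(A_1)/L$ converges in law to $d(\Pi_M)$. The means converge as well, because $|D(A_1)|/L\le|A_1|$ and $\E[|A_1|^2]=O(1)$.

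It follows that $\frac1n\sum_bD(A_b)$ has mean $d_M/(M+1)+o(1)$. Adding a read to a set raises $D$ by at most $L$, since the read can form its own cluster. Removing a read raises $D$ by at most $\log n\le L$, since it can be deleted from an optimal partition. Thus, changing the starting position and erasure pattern of one read changes $\sum_bD(A_b)$ by at most $2L$. By McDiarmid's inequality (Appendix \ref{app:conc}), for each $\eta>0$ this sum deviates from its mean by $\eta n$ or more with probability at most $2\exp(-\eta^2n^2/(2KL^2))\to0$.
\end{IEEEproof}

\subsection{Decoding Rule and Proof of Achievability}
The decoder \emph{accepts} a codeword $\vx$ if $\Lambda_{\vs}(\vx)\ge2^{n(R+\epsilon)}$ for some offset tuple $\vs$. It outputs the accepted codeword if there is exactly one, and fails otherwise. All offset tuples are tried, so the rule does not depend on how the reads in $\cY$ are numbered.

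A codeword that was not sent is uniform and independent of $\cY$. Given $\cY$, each of its scores $\Lambda_{\vs}$ therefore has mean $1$. There are at most $B^K=2^{o(n)}$ offset tuples, as $K\log B=O(n\log\log n/\log n)$. By Markov's inequality and the union bound, some wrong codeword is accepted with probability at most
\[
2^{nR}\cdot B^K\cdot2^{-n(R+\epsilon)}\to0.
\]
For the transmitted codeword $\vx$, the set $A_b$ is compatible with $\vx^{(b)}$ under $\vs^*$, so $f_{\vs^*}(\vx^{(b)})\ge2^{D(A_b)}$. By Lemmas \ref{lem:F} and \ref{lem:D}, and since $m=o(n)$, with probability tending to $1$ we have
\[
\log\Lambda_{\vs^*}(\vx)\ge\sum_{b=1}^mD(A_b)-m\log F_{\vs^*}\ge n\left(\frac{d_M}{M+1}-\epsilon\right)-m\ge n(R+\epsilon).
\]
Thus the error probability, averaged over codebooks, tends to $0$, and $R$ is achievable. \hfill$\blacksquare$

\section{Converse (Upper Bounds in Theorems \ref{thm:main} and \ref{thm:compare})}
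\label{sec:conv}
By Fano's inequality, $C\le\limsup_n\frac1n\max I(\vX;\cY)$, where the maximum is over the laws of the input $\vX$. All estimates below are uniform in this law.

\subsection{The Information in One Read}
\label{sub:simple}
We give the receiver a small noiseless sample of the input. Fix a family of cyclic intervals of $[n]$, called \emph{windows}, with a common length $\ell=O(L)$. Draw $g=\lceil n/L^2\rceil$ windows uniformly from the family, independently of each other, of $\vX$ and of the channel. Let $G$ be the list of the contents of $\vX$ in these windows. Then $H(G)\le g\ell=o(n)$. The next lemma is the classical bound for the add-one estimator, and we include its proof.

\begin{lemma}
\label{lem:laplace}
Fix $U\subseteq[\ell]$. Let $Z$ be the content of one more independent uniform window, restricted to the coordinates in $U$. Then
\[
I(\vX;Z\mid G)\le(|U|-\log n)^++\log(1+L^2).
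\]
\end{lemma}
\begin{IEEEproof}
Let $p$ be the law of $Z$ given $\vX$. For $z\in\{0,1\}^U$, let $N_z$ be the number of strings in $G$ that equal $z$ on $U$. Then $\hat p(z)=(1+N_z)/(g+2^{|U|})$ is a probability distribution determined by $G$, so $H(Z\mid G)\le\E[-\log\hat p(Z)]$. Also, $H(Z\mid\vX,G)=\E[-\log p(Z)]$.

Given $\vX$, the count $N_z$ is binomial with parameters $g$ and $p(z)$, and is independent of $Z$. For $p(z)>0$,
\[
\E\left[\frac1{1+N_z}\,\Big|\,\vX\right]=\frac{1-(1-p(z))^{g+1}}{(g+1)p(z)}\le\frac1{g\,p(z)}.
\]
Therefore $\E[p(Z)/\hat p(Z)\mid\vX]\le\sum_zp(z)(g+2^{|U|})/g=1+2^{|U|}/g$. By Jensen's inequality,
\[
I(\vX;Z\mid G)\le\E\left[\log\frac{p(Z)}{\hat p(Z)}\right]\le\log\left(1+L^2\,2^{|U|-\log n}\right),
\]
which is at most the stated bound.
\end{IEEEproof}

\begin{IEEEproof}[Proof of the upper bound in Theorem \ref{thm:compare}(a)]
Take all $n$ cyclic intervals of length $L$ as the windows. Given $(\vX,G)$, the reads are independent and identically distributed. Hence
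\[
I(\vX;\cY)\le H(G)+I(\vX;\vy_1,\ldots,\vy_K\mid G)\le o(n)+K\,I(\vX;\vy_1\mid G).
\]
The set $U$ of unerased coordinates of $\vy_1$ is independent of $\vX$, $G$ and the starting position. Its size is binomial with parameters $L$ and $q$. Conditioning on $U$ and using Lemma \ref{lem:laplace},
\[
I(\vX;\vy_1\mid G)\le\E\big[(|U|-\log n)^+\big]+\log(1+L^2)=L\,(q-\lambda+o(1)).
\]
Since $KL/n\to c$, we get $C\le c(q-\lambda)$. This also establishes Remark \ref{rem:counter}.
\end{IEEEproof}

\subsection{The Matching Bound}
To prove $C\le d_M/M$, we apply Lemma \ref{lem:laplace} to clusters instead of single reads.

\emph{Forming the clusters.} Let $m'=\lfloor n/(ML)\rfloor$. For $b\in[m']$, let window $b$ be the cyclic interval of length $(M+1)L$ starting at $(b-1)ML+1$. Let $A'_b$ be the set of reads that start in its first $ML$ positions. A read in no $A'_b$ is called a \emph{stray}. The expected number of strays is at most $KML/n=O(1)$. Each of the other reads, say $K'$ in number, has a window index $J_k$ and a set $U_k$ of unerased coordinates within its window. Let $\Sigma_0$ record which reads are strays, and the offsets and erasure patterns of the others. Given $\Sigma_0$, the $J_k$ are independent and uniform on $[m']$.

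Choose a partition attaining (\ref{eq:D}) for each $A'_b$, breaking ties by a fixed rule that does not depend on $b$. Let $\cP$ be the union of these partitions, and let $\Sigma=(\Sigma_0,\cP)$. For $P\in\cP$, let $J_P$ be the common window index of its reads, and let $Z_P$ be the content of that window on $U_P$. Write $\vJ=(J_P)_{P\in\cP}$ and $\vZ=(Z_P)_{P\in\cP}$. Permuting the window labels does not change $\cP$. Hence, given $\Sigma$, each $J_P$ is uniform on $[m']$.

The pair $(\Sigma,\vJ)$ is independent of $(\vX,G)$. The output is determined by $\Sigma$, $\vZ$ and the strays, and the strays have entropy $O(L)$ given $\Sigma$. Therefore,
\begin{align}
\label{eq:split}
I(\vX;\cY)&\le o(n)+H(\vZ\mid G,\Sigma)-H(\vZ\mid\vX,\Sigma).
\end{align}

\emph{Separating the clusters.} Condition on a value of $\Sigma$. Each $Z_P$ is then a function of $(\vX,J_P)$, so
\[
H(\vJ)-H(\vZ\mid\vX)=H(\vJ\mid\vZ,\vX)\le\sum_PH(J_P\mid Z_P,\vX)=\sum_P\big(\log m'-H(Z_P\mid\vX)\big).
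\]
Together with $H(\vZ\mid G)\le\sum_PH(Z_P\mid G)$, this gives
\[
H(\vZ\mid G)-H(\vZ\mid\vX)\le\sum_PI(\vX;Z_P\mid G)+|\cP|\log m'-H(\vJ).
\]
We apply Lemma \ref{lem:laplace} to each term of the sum, and average over $\Sigma$. As $K\log(1+L^2)=o(n)$, (\ref{eq:split}) becomes
\begin{align}
\label{eq:two}
I(\vX;\cY)\le o(n)+\E\Big[\sum_{P\in\cP}(|U_P|-\log n)^+\Big]+\Big(\E[|\cP|]\log m'-H(\vJ\mid\Sigma)\Big).
\end{align}

\emph{Bounding the two terms.} We can describe $\cP$ by marking the read of least index in each cluster, and naming a marked read for every other read. Thus $H(\cP\mid\Sigma_0)\le K+\E[K'-|\cP|]\log K$. Given $\Sigma_0$, the tuple $(J_k)_k$ and the pair $(\cP,\vJ)$ determine each other, so $H(\vJ\mid\Sigma)=\E[K']\log m'-H(\cP\mid\Sigma_0)$. Since $K/m'\to cM$, the last term of (\ref{eq:two}) is at most
\[
K+\E[K'-|\cP|]\log(K/m')=O(K)=o(n).
\]
For the other term, we use $x^+=x+(-x)^+$ and $|U_P|\ge|U_k|$ for $k\in P$, to get
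\[
\sum_{P\in\cP}(|U_P|-\log n)^+\le\sum_{b=1}^{m'}D(A'_b)+\sum_{k\text{ not a stray}}(\log n-|U_k|)^+.
\]
The last sum has mean $K\cdot o(L)=o(n)$, because $q>\lambda$. Each $D(A'_b)$ has the law of $D(A_1)$. By Lemma \ref{lem:D},
\[
I(\vX;\cY)\le m'L\,(d_M+o(1))+o(n)=n\,d_M/M+o(n).
\]
Thus $C\le d_M/M$. The two bounds give $C\le d_M/M\le(1+1/M)\,C$, which completes the proof of Theorem \ref{thm:main}. \hfill$\blacksquare$

\section{Conclusion}
\label{sec:concl}
For $c>0$ and $\Lb(1-\delta)>1$, a threshold decoder that scores short blocks achieves the capacity of $\sse$. The rate (\ref{eq:R0}) is valid without erasures, and with erasures at sufficiently large coverage depth. With erasures and sufficiently small coverage depth, it exceeds the capacity. For $\delta>0$, we have no closed form for the capacity, or for the exact set of $c$ on which (\ref{eq:R0}) is valid. However, Theorem \ref{thm:main} determines the capacity within a factor $1+1/M$ from the single expectation $d_M$. Our decoder is an exhaustive search, and we have not addressed efficient codes.

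\appendices

\section{The Concentration Inequality Used in This Work}
\label{app:conc}
\begin{lemma}[McDiarmid \cite{McD}]
Let $V$ be a real function of $K$ independent random variables. Suppose that changing any one of them changes $V$ by at most $\kappa$. Then, for all $t>0$,
\[
\Pr(|V-\E[V]|\ge t)\le2\exp\left(-\frac{2t^2}{K\kappa^2}\right).
\]
\end{lemma}

\section{Proofs of the Lower Bounds in Theorem \ref{thm:compare}}
\label{app:lower}
We use two elementary facts. First, $v$ is subadditive, because $1-\delta^{i+j}\le(1-\delta^i)+(1-\delta^j)$. Second, $\E[\delta^N]=e^{-\mu q}$ when $N$ is Poisson with mean $\mu$.

\subsection{The Closed-Form Bound, and the Case $\delta=0$}
It is observed in \cite{RVS} that the noiseless capacity equals the coverage by reads shortened by $\log n$ symbols. We turn this observation into an inequality. Let $a=\lambda/q<1$, and define $v'$ in the same way as $v$, using the shortened intervals $[t,t+1-a)$.

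Let $t$ be the largest point of a cluster $P$. No shortened interval of $P$ meets $[t+1-a,t+1)$, while $\rho_P\ge q$ there. Hence $v(P)\ge v'(P)+qa=v'(P)+\lambda$. Since $v'$ is also subadditive, $d(T)\ge v'(T)$ for every $T$.

For $u\in[1,M]$, the number of shortened intervals of $\Pi_M$ containing $u$ is Poisson with mean $c(1-a)$. Thus $d_M\ge(M-1)(1-e^{-c(q-\lambda)})$. Letting $M\to\infty$ in $C\ge d_M/(M+1)$ gives the lower bound in part (a). For $\delta=0$ this bound equals $R_0$, which proves the first case of part (b). \hfill$\blacksquare$

\subsection{Large Coverage Depth}
Let $\delta>0$, and let $\cP$ attain the minimum in $d(\Pi_M)$. By the two facts above,
\begin{align}
\label{eq:count}
d_M\ge\E[v(\Pi_M)]-\lambda\,\E[|\cP|]\ge(M-1)(1-e^{-cq})-\lambda\,\E[|\cP|].
\end{align}
It remains to show that $\cP$ has few clusters. Merging distinct clusters $P_1,\ldots,P_j$ cannot lower the sum in (\ref{eq:d}), so
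\begin{align}
\label{eq:opt}
\int\Big(\sum_{i=1}^j\rho_{P_i}-\rho_{P_1\cup\cdots\cup P_j}\Big)\le(j-1)\lambda.
\end{align}
The integrand is nonnegative, and for $j=2$ it equals $\rho_{P_1}\rho_{P_2}$. This has two consequences.
\begin{enumerate}[(i)]
\item Two clusters $P,P'$ with $\int\rho_P\rho_{P'}>\lambda$ are equal.
\item At most $j_0=\lceil2/(q-\lambda)\rceil$ clusters have a point in any interval $[u,u+1]$. Indeed, if $j$ clusters do, then restricting (\ref{eq:opt}) to $[u,u+2]$ gives $jq-2\le(j-1)\lambda$.
\end{enumerate}

Fix $\gamma$ with $1-\lambda/q<\gamma<1-\lambda$. Choose an integer $h$ so large that $\theta=1-\delta^h$ satisfies $\theta^2(1-\gamma)>\lambda$ and $q\theta>\lambda$. Put $r=j_0h$. None of these constants depends on $c$ or $M$.

Let $t_1<\cdots<t_N$ be the points of $\Pi_M$. Suppose that $r<i\le N-r$ and $t_{i+r}-t_{i-r}\le\gamma$. By (ii), some cluster $P$ contains at least $h$ of $t_{i-r},\ldots,t_{i-1}$, and some cluster $P'$ contains at least $h$ of $t_{i+1},\ldots,t_{i+r}$. Then
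\[
\rho_P\ge\theta\ \text{ on }[t_i,\,t_{i-r}+1),\qquad\rho_{P'}\ge\theta\ \text{ on }[t_{i+r},\,t_i+1).
\]
The intersection of these intervals has length at least $1-\gamma$, so $P=P'$ by (i). Their union is $[t_i,t_i+1)$, on which the cluster of $t_i$ has $\rho\ge q$. By (i) again, $t_i\in P$. In particular, $t_i$ is not the largest point of its cluster.

Counting the clusters by their largest points, we get
\[
|\cP|\le2r+\big|\{i\le N-2r:\ t_{i+2r}-t_i>\gamma\}\big|.
\]
Extend the Poisson process to $[0,\infty)$. Then $t_{i+2r}-t_i$ is independent of $t_i$ and has the law of $t_{2r}$, while $\sum_i\Pr(t_i\le M)=cM$. Hence $\E[|\cP|]\le2r+cM\Pr(t_{2r}>\gamma)$. Substituting in (\ref{eq:count}) and letting $M\to\infty$ in $C\ge d_M/(M+1)$,
\[
C\ge1-e^{-cq}-\lambda c\,e^{-c\gamma}\sum_{i=0}^{2r-1}\frac{(c\gamma)^i}{i!}.
\]
As $c\to\infty$, the last term is $o(e^{-c(1-\lambda/q)})$, whereas $R_0=1-e^{-cq}-(q+o(1))e^{-c(1-\lambda/q)}$. Thus $C>R_0$ for all sufficiently large $c$, which completes part (b). \hfill$\blacksquare$

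\section{Proof of Theorem \ref{thm:compare}(c) (Small Coverage Depth)}
\label{app:small}
We bound $d_M$ using a particular partition. Call two points $t<t'$ of $\Pi_M$ an \emph{isolated pair} if their overlap $w=t+1-t'$ is positive and no other point lies in $[t-1,t+2]$. Distinct isolated pairs are disjoint. A singleton contributes $q-\lambda$ to the sum in (\ref{eq:d}), and $v(\{t,t'\})=2q-q^2w$. Merging an isolated pair therefore lowers the sum by $q^2w-\lambda$.

Merge the isolated pairs for which this number is positive, and keep all other points as singletons. For $t\in[0,M-1]$ and $w\in(0,1)$, isolated pairs occur with intensity at least $c^2e^{-3c}\,dt\,dw$. Hence
\[
d_M\le cM(q-\lambda)-(M-1)\,c^2e^{-3c}\int_0^1(q^2w-\lambda)^+\,dw.
\]
Let $M\to\infty$ in $C\le d_M/M$, and use $(q^2w-\lambda)^+=q^2w-\min(q^2w,\lambda)$. As $c\to0$, this gives
\[
C\le c(q-\lambda)+c^2\left(\int_0^1\min(q^2w,\lambda)\,dw-\frac{q^2}2\right)+O(c^3).
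\]
On the other hand, $\int_0^1\min(qw,\lambda)\,dw=\lambda-\lambda^2/(2q)$, so the Taylor expansion of (\ref{eq:R0}) is
\[
R_0=c(q-\lambda)+c^2\left(\int_0^1\min(qw,\lambda)\,dw-\frac{q^2}2\right)+O(c^3).
\]
For $\delta>0$ we have $q^2<q$, so the second integral is strictly larger than the first. Thus $R_0>C$ for all sufficiently small $c>0$. \hfill$\blacksquare$

\end{document}
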